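# The Solid Fuel Ignition Control Problem Relaxes to a Convex Problem in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unconstrained distributed control of the solid fuel ignition model $-\Delta y=\delta e^y+u$ on a bounded Lipschitz domain in $\mathbb R^n$. The cost is of $L^2$ tracking type, and the states are the weak solutions $y\in H^1_0$ with $e^y\in L^1$. For $n=2$ an optimal control always exists. For $n\ge3$ we prove that the $L^2$ closure of the feasible set is the convex set of supersolutions. Hence there is at most one optimal control, and it is nowhere positive. For bounded targets with positive first Fourier coefficient and small $\delta>0$ there is none. On uniform tetrahedral meshes of the cube, the piecewise linear finite element minimizers converge to the solution of the convex problem. In an example, the One Shot method converges at a mesh independent rate but misses the discrete optimal value by a fixed margin.

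## 1 Introduction

We are concerned with the optimal control problem

$$
\min\ f(y,u):=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\mu2\int_\Omega|u|^2\,dx \tag{1}
$$

subject to

$$
-\Delta y=\delta e^y+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$, $z_d\in L^2(\Omega)$ and $\delta,\mu>0$. A control may have no state or many states, so one minimizes over pairs, following Lions [16].

Kaland, De Los Reyes and Gauger [14] use this problem to analyze the One Shot method in function space. They obtain existence by assuming a bound $e^y\le M$, assume quadratic growth near the minimizer in $H^1_0\times L^2$, and observe mesh independence in planar computations.

Other existence results change the problem. Borzì and Kunisch [1] add a gradient or an exponential term to the cost; see [12] for the parabolic case. Casas, Kavian and Puel [6] admit only states that satisfy an inequality of Pohozaev type. For recent work on nonmonotone state equations under structural assumptions, see Vexler [22].

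We show that such modifications are unnecessary in the plane, and that the unmodified problem is ill posed in higher dimensions.

- For $n=2$ every state is bounded in terms of the norm of its control, and a minimizer exists (Theorem 1).
- For $n\ge3$ every supersolution of (2) is an $L^2$ limit of feasible pairs. Thus heating costs nothing. All minimizing sequences converge to the solution of a strictly convex problem (Theorem 2).
- For $n\ge3$, a solution of the optimality system with Hölder continuous state is the global minimizer if $u\le0$. Otherwise it is not even a local minimizer in $H^1_0\times L^2$ (Theorem 3).
- For $n\ge3$ and targets below a bounded supersolution, we characterize solvability and give an explicit criterion for nonexistence (Theorem 4). It applies to the test data of [14] on the unit cube.
- On uniform meshes of the cube, the global minimizers of the standard piecewise linear discretization converge to the solution of the convex problem (Theorem 5).

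The uniqueness in Theorem 2 contrasts with the nonuniqueness that is typical of nonlinear tracking problems [7]. Theorems 2 to 4 rely on unbounded weak solutions being feasible, as they are in the solution concept of [14].

The construction inserts planar Liouville bubbles along small spheres of codimension two and iterates. Inserting bubbles along curves is an idea from the theory of harmonic maps, in particular from Brezis, Coron and Lieb [4] and Rivière [20]. Removing a one-sided defect by iteration goes back to Nash [17]. The partial regularity theory for the Liouville equation [8, 9] concerns the smaller class of solutions that are stationary under domain variations.

Section 2 introduces the original and the relaxed problem and treats the planar case. Section 3 contains the construction, and Section 4 draws the consequences for the control problem. Section 5 deals with finite elements and the One Shot method.

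**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2$, and $G=(-\Delta)^{-1}$ for the Dirichlet solution operator. The first Dirichlet eigenvalue is $\lambda_1$, with eigenfunction $\psi_1>0$. We fix $\alpha\in(0,1)$ so small that $G$ maps $L^\infty$, and for $n\le3$ also $L^2$, continuously into $C^\alpha=C^\alpha(\bar\Omega)$ [11, Ch. 8]. Any smaller $\alpha$ serves equally well. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Problem statement

### 2.1 The solid fuel ignition model

We use the solution concept of [14].

**Definition 1.** The set $\mathcal A$ of *admissible pairs* consists of all $(y,u)\in H^1_0\times L^2$ such that $e^y\in L^1$ and (2) holds in the sense of distributions.

This set contains $(0,-\delta)$. The control problem is

$$
\min f(y,u)\quad\text{s.t.}\quad (y,u)\in\mathcal A. \tag{P}
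$$

Its optimality system, for $y,p\in H^1_0$, reads

$$
-\Delta y=\delta e^y+u,\qquad -\Delta p=\delta e^yp+y-z_d,\qquad \mu u+p=0. \tag{3}
$$

The One Shot method of [14] seeks a solution of (3) by iterating, with some $\gamma>0$,

$$
\begin{aligned}
y_{k+1}&=G(\delta e^{y_k}+u_k),\\
p_{k+1}&=G(\delta e^{y_k}p_k+y_k-z_d),\\
u_{k+1}&=u_k-\gamma^{-1}(\mu u_k+p_k).
\end{aligned}\tag{4}
$$

**Lemma 1.** *Let $(y,u)\in\mathcal A$ with $y$ bounded above.*

*(a) If $(y,u)$ solves (P), then (3) holds with $p=-\mu u$.*

*(b) If (3) holds and $u\le0$, then $(y,u)$ solves (P).*

*Proof.* (a) Let $\psi\in L^\infty$. The state $y+\theta G\psi$ is admissible with the control $u+\theta\psi-\delta e^y(e^{\theta G\psi}-1)$. Differentiating the cost at $\theta=0$ gives
$$(y-z_d,G\psi)+\mu(u,\psi-\delta e^yG\psi)=0.$$
Since $\psi$ is arbitrary, $p=G(\delta e^yp+y-z_d)$.

(b) Let $(\tilde y,\tilde u)\in\mathcal A$. We have $0\le e^{\tilde y}\in L^1\cap H^{-1}$ and $0\le p\in H^1_0$. By [2], the product $e^{\tilde y}p$ is integrable and its integral equals the duality pairing. Testing both state equations with $p$ and the adjoint equation with $\tilde y-y$ gives
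$$
(y-z_d,\tilde y-y)+\mu(u,\tilde u-u)=\delta\int_\Omega p\,\big(e^{\tilde y}-e^y-e^y(\tilde y-y)\big)\,dx\ge0 .
$$
The claim follows from the convexity of $f$. $\square$

### 2.2 The relaxed problem

**Definition 2.** The set $\mathcal C$ of *supersolutions* consists of all $(y,u)\in L^2\times L^2$ such that
$$
e^y\in L^1_{\rm loc}(\Omega),\qquad -\Delta y\ge\delta e^y+u\ \text{ in }\mathcal D'(\Omega),\qquad y\ge Gu .
$$

The last inequality expresses that $y\ge0$ on $\Gamma$. The set $\mathcal C$ is convex, it is closed in $L^2\times L^2$ by Fatou's lemma, and it contains $\mathcal A$. Hence

$$
\min f(y,u)\quad\text{s.t.}\quad (y,u)\in\mathcal C \tag{R}
$$

has a unique solution $(\bar y,\bar u)$, and

$$
f(y,u)\ge f(\bar y,\bar u)+\tfrac12\|y-\bar y\|^2+\tfrac\mu2\|u-\bar u\|^2\qquad\text{for all }(y,u)\in\mathcal C. \tag{5}
$$

The pair $(\bar y,\min(\bar u,0))$ also lies in $\mathcal C$, so $\bar u\le0$.

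### 2.3 Existence in two dimensions

We use two known results.

The first is the Rellich identity on Lipschitz domains [13], [18, Ch. 5]. If $w\in H^1_0$ and $\Delta w\in L^2$, then $\partial_\nu w\in L^2(\Gamma)$, and every smooth vector field $X$ satisfies

$$
\int_\Gamma (X\cdot\nu)|\partial_\nu w|^2=\int_\Omega\big(2\nabla w\cdot DX\,\nabla w-|\nabla w|^2\operatorname{div}X+2\Delta w\,X\cdot\nabla w\big). \tag{6}
$$

The second is Shafrir's inequality [21], which quantifies an estimate of Brezis and Merle [5]. If $-\Delta Y=ae^Y$ in the unit disc and $0<a_0\le a\le a_1$, then $Y(0)+C_1\inf Y\le C_2$. The constants $C_1\ge1$ and $C_2$ depend only on $a_0$ and $a_1$.

**Theorem 1.** *Let $n=2$. All $(y,u)\in\mathcal A$ with $\|u\|\le B$ satisfy $\|y\|_{L^\infty}\le C(\Omega,\delta,B)$. Problem (P) has a solution, and every solution satisfies (3).*

*Proof.* Trudinger's inequality gives $e^y\in L^2$, so $y\in C^\alpha$. The function $Y=y-Gu\ge0$ solves $-\Delta Y=ae^Y$, where $a=\delta e^{Gu}$ lies between positive constants $a_0,a_1$. Let $M=\max Y=Y(x_0)$. We may assume that $M$ is large.

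Put $D=\|\partial_\nu y\|_{L^2(\Gamma)}$. Integrating (2) gives $\int\delta e^y\le C(1+D)$. Testing (2) with $y$ then gives $\|\nabla y\|^2\le CM(1+D)$. We apply (6) with $X\cdot\nu\ge1$ on $\Gamma$ and use
$$\int_\Omega e^yX\cdot\nabla y=-\int_\Omega(e^y-1)\operatorname{div}X .$$
This yields $D^2\le CM(1+D)$, so $D\le CM$. Applying (6) also to $Gu$, we obtain

$$
\|\partial_\nu Y\|_{L^2(\Gamma)}\le CM. \tag{7}
$$

Let $d=\operatorname{dist}(x_0,\Gamma)$. Shafrir's inequality for $Y(x_0+dx)+2\log d$, together with $Y\ge0$, gives $d\le Ce^{-cM}$.

Extend $Y$ by zero and put $\varepsilon=e^{-M/2}$. Then $\Delta Y\ge-a_1e^M$ in $\mathbb R^2$, so the mean of $Y$ over $B_\varepsilon(x_0)$ is at least $M-a_1/8$. By Jensen's inequality,
$$
\int_{\Omega\cap B_\varepsilon(x_0)}ae^Y\ge a_0\pi\big(e^{-a_1/8}-\varepsilon^2\big)\ge c .
$$

Let $\xi\in\Gamma$ be nearest to $x_0$, and put $r=d+\varepsilon\le Ce^{-cM}$. Take a harmonic function $\eta$ with Lipschitz boundary values in $[0,1]$ that equal $1$ in $B_{\sqrt r}(\xi)$ and vanish outside $B_{2\sqrt r}(\xi)$. For large $M$, the boundary Hölder estimate gives $\eta\ge1/2$ in $\Omega\cap B_r(\xi)$. Green's formula and (7) now show
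$$
\frac c2\le\int_\Omega\eta\,ae^Y=-\int_\Gamma\eta\,\partial_\nu Y\le Cr^{1/4}M .
$$
This bounds $M$.

The states of a minimizing sequence are therefore bounded in $L^\infty$, and by (2) also in $C^\alpha\cap H^1_0$. Along a subsequence the states converge uniformly and the controls converge weakly. The limit solves (P), and Lemma 1(a) gives (3). $\square$

## 3 General construction of admissible pairs

From now on $n\ge3$. A planar Liouville bubble has mass $8\pi$. Wrapped around an $(n-2)$-sphere of radius $\ell$, it becomes a heat source of mass proportional to $\ell^{n-2}$, which can be arbitrarily small. The first lemma uses such a ring to replace most of a small uniform source $b$ by reaction heat.

**Lemma 2.** *For every $\sigma\in(0,1)$ there are $\varepsilon_\sigma,C_\sigma>0$ with the following property. If $0<a,b\le\varepsilon_\sigma$, then there is a nonnegative $w\in C^{2,\alpha}_c(B_1)$ such that*

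$$
\Delta w+a(e^w-1)\le b, \tag{8}
$$
$$
a\int_{B_1}(e^w-1)\,dx\ge(1-\sigma)\,b\,|B_1|, \tag{9}
$$
$$
\|w\|_{C^{2,\alpha}}+\|e^w\|_{C^\alpha}\le C_\sigma(ab)^{-13}. \tag{10}
$$

*Proof.* Put $\tau=\sigma/5$. Constants may depend on $\sigma$, but not on $a$ or $b$.

*Step 1: the potential of the ring.* Let $E$ be the positive fundamental solution of $-\Delta$ in $\mathbb R^n$. Write $x=(x',z)\in\mathbb R^{n-1}\times\mathbb R$ and $r=|x'|$. Define
$$
\Sigma=\{r=1,\ z=0\},\qquad H(x)=8\pi\int_\Sigma E(x-\xi)\,d\xi,\qquad \kappa=8\pi|\Sigma| .
$$
The distance $\rho$ to $\Sigma$ satisfies $\rho^2=(r-1)^2+z^2$.

As a function of $(r,z)$, the potential $H$ solves
$$-H_{rr}-H_{zz}-\frac{n-2}{r}H_r=8\pi\delta_{(1,0)},$$
where $\delta_{(1,0)}$ is the Dirac mass. A fundamental solution of a planar Laplacian with analytic lower order terms is an analytic multiple of $\log\rho$ plus an analytic function [10, §5.1]. Thus, near $\Sigma$,
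$$
H=-2A_1\log\rho^2-2A_2,
$$
with $A_1,A_2$ analytic in $(r,z)$ and $A_1=1$ on $\Sigma$.

Set $\varphi=e^{-H/2}\in[0,1)$. Near $\Sigma$ we have
$$\varphi=\rho^2\exp\big((A_1-1)\log\rho^2+A_2\big).$$
Since $A_1-1=O(\rho)$, the third derivatives of $\varphi$ are $O(|\log\rho|)$. Hence $\varphi$ has finite norm in $C^{2,\alpha}(\mathbb R^n)$. Moreover, $\varphi/\rho^2$ tends to a constant $c_0>0$ as $\rho\to0$, and $\Delta\varphi=4c_0$ on $\Sigma$. We fix a thin tube $T=\{\rho<\rho_0\}$ in which $\Delta\varphi\ge4c_0/(1+\tau)$.

*Step 2: the profile.* Since $H$ is harmonic off $\Sigma$, we have $\varphi\Delta\varphi=|\nabla\varphi|^2$ and $\Delta\varphi\ge0$ everywhere. For $t>0$ let
$$
W=2\log\frac{1+t}{\varphi+t}.
$$
Then

$$
0\le W\le H,\qquad -\Delta W=\frac{2t\,\Delta\varphi}{(1+t)^2}\,e^W\ge0. \tag{11}
$$

The substitution $(r-1,z)=\sqrt t\,\xi$ and dominated convergence give

$$
\lim_{t\to0}\ 8c_0t\int_T(e^W-1)\,dx=|\Sigma|\int_{\mathbb R^2}\frac{8c_0\,d\xi}{(1+c_0|\xi|^2)^2}=\kappa. \tag{12}
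$$

*Step 3: a cutoff.* There is $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$, with $\zeta=1$ on some ball $B_{r_0}$, and with

$$
\Delta(\zeta E)\le\frac{1+\tau}{|B_1|}\qquad\text{in }B_1\setminus\{0\}. \tag{13}
$$

To construct it, choose $r_1<1<\theta$ with $\theta r_1^{-n}\le1+\tau$, and put $N=E-E*1_{B_{r_1}}/|B_{r_1}|$. The function $\min(E,\theta N)$ is nonnegative, equals $E$ near the origin and vanishes outside $B_{r_1}$. Off the origin, its distributional Laplacian is at most $(1+\tau)/|B_1|$. We mollify it away from the origin with a radial kernel of small support. By the mean value property, the result is at most $E$ and agrees with $E$ on a small annulus. We continue it by $E$ inside this annulus and call it $\zeta E$.

*Step 4: the function $w$.* Define $\ell$ and $t$ by
$$
(1+2\tau)\kappa\ell^{n-2}=b|B_1|,\qquad 8c_0t=(1+2\tau)a\ell^2 .
$$
Both tend to zero as $a,b\to0$.

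Put $\varrho=(\ell^2+|x|^2)^{1/2}$ and $P=a\ell^{n-2}\varrho^{5/2-n}$. In $B_1$ we have $\varrho\le2$ and $-\Delta\varrho^{5/2-n}\ge\frac14\varrho^{1/2-n}$. Therefore

$$
0\le P\le2a(\ell/\varrho)^{n-2},\qquad -\Delta P\ge\frac a{12}(\ell/\varrho)^{n-2}. \tag{14}
$$

Outside $\ell T$ we have $H(x/\ell)\le C_T(\ell/\varrho)^{n-2}$ for some constant $C_T$. We set
$$
L=12e^{C_T+1},\qquad U(x)=W(x/\ell)+LP(x),\qquad w=\zeta U .
$$

We claim that $-\Delta U\ge a(e^U-1)$ in $B_1$ for small $a,b$. Outside $\ell T$ we have $U\le(C_T+1)(\ell/\varrho)^{n-2}$, provided $2La\le1$. Convexity of the exponential, (11) and (14) then give
$$
a(e^U-1)\le ae^{C_T+1}(\ell/\varrho)^{n-2}\le-\Delta U .
$$
Inside $\ell T$, for small $a$ and $t$,
$$
-\Delta U\ge\frac{1+2\tau}{(1+\tau)(1+t)^2}\,a\,e^{W(x/\ell)}\ge a\,e^{W(x/\ell)+2La}\ge ae^U .
$$
This proves the claim, and hence (8) in $B_{r_0}$.

On the annulus $r_0\le|x|\le1$ we have $H(x/\ell)/(\kappa\ell^{n-2})\to E$ in $C^2$ as $a,b\to0$. Also $W=F_t(H)$, where $F_t(0)=0$ and $F_t$ tends to the identity in $C^2[0,1]$. Finally, $P/\ell^{n-2}=O(a)$ in $C^2$ on the annulus. Thus $U/(\kappa\ell^{n-2})\to E$ in $C^2$ there, and (13) gives
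$$
\Delta w+a(e^w-1)=\kappa\ell^{n-2}\big(\Delta(\zeta E)+o(1)\big)\le b .
$$
This completes the proof of (8).

For small $\ell$ we have $\ell T\subset B_{r_0}$. By (12),
$$
a\int_{B_1}(e^w-1)\ge a\ell^n\int_T(e^W-1)=\frac{1+o(1)}{(1+2\tau)^2}\,b|B_1|,
$$
which gives (9).

Lastly, $\|w\|_{C^{2,\alpha}}\le C(t\ell)^{-3}$ and $e^w\le Ct^{-2}$. So the left side of (10) is at most $Ct^{-5}\ell^{-3}\le Ca^{-5}\ell^{-13}$. Since $\ell\ge\ell^{n-2}\ge cb$, we obtain (10). $\square$

The exponent in (10) does not depend on $\sigma$. This is what allows us to iterate with finite energy.

**Definition 3.** For $(y,u)\in H^1_0\times L^2$ put $V=\delta e^y$ and $g=-\Delta y-V-u$. We call $g$ the *defect*. The pair is *$K$-regular* if
$$
g\ge0,\qquad V\ge1/K,\qquad \|V\|_{C^\alpha}+\|g\|_{C^\alpha}\le K .
$$
It is *regular* if this holds for some $K$, and hence for all larger $K$.

**Lemma 3.** *Let $A=41+220/\alpha$. There is $K_0=K_0(\Omega,\alpha)\ge8A$ with the following property. If $K\ge K_0$ and $(y,u)$ is $K$-regular, then there is a nonnegative $w\in C_c^{2,\alpha}(\Omega)$ such that $(y+w,u)$ is $K^A$-regular. Its defect $g'$ and the function $w$ satisfy*
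$$
\int_\Omega g'\le\frac1{4A}\int_\Omega g+\frac1K,\qquad
\|\nabla w\|^2\le2A\log K\int_\Omega g,\qquad \|w\|\le K^{-2}.
$$

*Proof.* Let $\sigma=1/(16A)$. Fix finitely many disjoint closed balls in the open unit cube whose total volume is at least $1-\sigma$. Divide $\mathbb R^n$ into cubes of side $s=K^{-4/\alpha}$, and place a scaled copy of this packing in each cube.

Call a cube $Q$ *active* if $Q\subset\Omega$ and $g_Q:=\min_Qg\ge K^{-2}$. The oscillations of $g$ and $V$ on a cube are at most $\sqrt nK^{-3}$. For large $K$, an active cube therefore satisfies
$$
g_Q\ge(1-\sigma)\max_Qg,\qquad \min_QV\ge(1-\sigma)V_Q,\qquad\text{where }V_Q:=\max_QV .
$$

For each ball $B_R(x_0)$ in an active cube we apply Lemma 2 with $a=V_QR^2$ and $b=g_QR^2$. This is allowed for large $K$, since $a,b\le K^{-7}$. We transplant the resulting function to $B_R(x_0)$ and let $w$ be the sum over all these balls. The new defect is
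$$
g'=g-\Delta w-V(e^w-1),
$$
and $g'\ge0$ by (8).

On an active cube, $\int_Q\Delta w=0$, and (9) gives
$$
\int_QV(e^w-1)\ge(1-\sigma)^3g_Q|Q|\ge(1-\sigma)^4\int_Qg .
$$
Hence $\int_Qg'\le4\sigma\int_Qg$. On the other cubes contained in $\Omega$ we have $g\le2K^{-2}$. The cubes meeting $\Gamma$ have total volume at most $Cs\le CK^{-4}$, and $g\le K$ there. This proves the bound on $\int g'$.

We have $R\ge cs$ and $ab\ge cK^{-3}s^4$. By (10) and scaling,
$$
\|Ve^w\|_{C^\alpha}+\|g'\|_{C^\alpha}\le CKs^{-3}(K^3s^{-4})^{13}=CK^{A-1}\le K^A .
$$
Thus $(y+w,u)$ is $K^A$-regular. In particular $e^w\le K^{A+1}$, so $w\le2A\log K$.

Since $\Delta w\le g$ and $\int\Delta w=0$,
$$
\|\nabla w\|^2\le\|w\|_{L^\infty}\int(\Delta w)^-=\|w\|_{L^\infty}\int(\Delta w)^+\le2A\log K\int g .
$$
On each ball, $2n\int w=\int|x-x_0|^2\Delta w\le s^2K|B_R|$. Hence $\|w\|^2\le CK^{-7}\log K\le K^{-4}$ for large $K$. $\square$

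We can now remove the defect entirely without changing the control.

**Lemma 4.** *Let $(y,u)$ be $K$-regular with defect $g$, where $K\ge K_0$. Then there is $\tilde y\ge y$ with $(\tilde y,u)\in\mathcal A$ and*
$$
\|\tilde y-y\|\le2K^{-2},\qquad \|\nabla(\tilde y-y)\|^2\le C\Big(\int_\Omega g+\frac1K\Big)\log K .
$$
*The constant $C$ depends only on $\alpha$.*

*Proof.* Start with $y_0=y$ and apply Lemma 3 repeatedly, with $K_k=K^{A^k}\ge K^{k+1}$. This gives states $y_{k+1}=y_k+w_k$ with defects $g_{k+1}$.

The masses $m_k=\int g_k$ satisfy $m_{k+1}\le m_k/(4A)+1/K_k$. Hence
$$
(4A)^km_k\le m_0+\sum_{j\ge0}(4A/K)^{j+1}\le m_0+8A/K .
$$
Since $\log K_k=A^k\log K$, it follows that
$$
\|\nabla w_k\|^2\le2A\,4^{-k}(m_0+8A/K)\log K .
$$
Together with $\|w_k\|\le K_k^{-2}$, this shows that $y_k$ converges in $H^1_0$ to a function $\tilde y$ satisfying both estimates.

The sequence $y_k$ is nondecreasing, and $\int\delta e^{y_k}=\int\delta e^y+m_0-m_k$ is bounded. By monotone convergence, $e^{y_k}\to e^{\tilde y}$ in $L^1$. As $g_k\to0$ in $L^1$, the limit solves (2). $\square$

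## 4 Relaxation Analysis

### 4.1 The closure of the feasible set

**Theorem 2.** *Let $n\ge3$. The closure of $\mathcal A$ in $L^2\times L^2$ is $\mathcal C$. Consequently:*

*(a) The infimum of (P) equals $f(\bar y,\bar u)$, and every minimizing sequence converges to $(\bar y,\bar u)$ in $L^2\times L^2$.*

*(b) Problem (P) has a solution if and only if $(\bar y,\bar u)\in\mathcal A$. In that case this pair is the only solution, and its control is nonpositive.*

*Proof.* Statements (a) and (b) follow from the first assertion and (5). Letting $K\to\infty$ in Lemma 4 shows that every regular pair lies in the closure of $\mathcal A$. It remains to prove that regular pairs are dense in $\mathcal C$. Let $(y,u)\in\mathcal C$.

*Step 1: truncation.* We use a concave truncation as in [3]. For $\sigma\in(0,1)$ let
$$\Phi(s)=-\log\big(\sigma+(1-\sigma)e^{-s}\big).$$
This function is concave and satisfies
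$$
\Phi(0)=0,\qquad 0<\Phi'<1,\qquad \Phi\le\log(1/\sigma),\qquad \Phi'(s)e^s=e^{\Phi(s)}-1+\Phi'(s).
$$
Put $y_\sigma=\Phi(y)$ and $u_\sigma=\Phi'(y)u-\delta(1-\Phi'(y))$. Mollifying $y$, using concavity and passing to the limit gives
$$
-\Delta y_\sigma\ge\Phi'(y)(\delta e^y+u)=\delta e^{y_\sigma}+u_\sigma=:F\in L^2 .
$$
Moreover, $y_\sigma\ge\min(y,0)\ge\min(Gu,0)$. By dominated convergence, $(y_\sigma,u_\sigma)\to(y,u)$ in $L^2\times L^2$ as $\sigma\to0$.

*Step 2: a maximum principle.* Suppose that $S\in L^2$, that $(\lambda-\Delta)S\ge0$ for some $\lambda\ge0$, and that $S\ge\psi$ for some $\psi\in H^1_0$. Then $S\ge0$.

Indeed, $S^-$ is subharmonic by Kato's inequality. For every Lipschitz cutoff $\eta$, Caccioppoli's inequality gives
$$\|\nabla(\eta S^-)\|\le\|S^-\nabla\eta\|\le\|\psi\nabla\eta\|.$$
Let $\eta$ rise linearly from $0$ to $1$ between the distances $r$ and $2r$ from $\Gamma$. By Hardy's inequality the right side tends to zero as $r\to0$. Hence $S^-=0$.

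*Step 3: smoothing.* The function $S=y_\sigma-GF$ is superharmonic, and $S\ge0$ by Step 2. Applying Step 2 to $S-\lambda(\lambda-\Delta)^{-1}S$ gives $\lambda(\lambda-\Delta)^{-1}S\le S$ for all $\lambda>0$. By the exponential formula, the Dirichlet heat semigroup satisfies $e^{t\Delta}S\le S$. Therefore $e^{t\Delta}S$ is nonincreasing in $t$, and
$$g_t:=-\Delta e^{t\Delta}S\ge0 .$$

Set $y_t=e^{t\Delta}y_\sigma$ and $u_t=e^{t\Delta}F-\delta e^{y_t}$. The defect of this pair is $g_t$. For $t>0$ the semigroup maps $L^2$ into $G(L^\infty)\subset H^1_0\cap C^\alpha$. Both $y_t$ and $g_t$ lie in the range of $e^{t\Delta/2}$, so the pair is regular. Since $y_t\le\log(1/\sigma)$, we have $(y_t,u_t)\to(y_\sigma,u_\sigma)$ in $L^2\times L^2$ as $t\to0$. $\square$

### 4.2 Solutions of the optimality system

For $n=3$, an admissible state that is bounded above lies in $C^\alpha$. In that dimension the next theorem therefore covers every fixed point of (4) that obeys the bound $e^y\le M$ assumed in [14].

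**Theorem 3.** *Let $n\ge3$, and let $(y,p,u)$ solve (3) with $y$ Hölder continuous on $\bar\Omega$. The following are equivalent.*

*(i) The pair $(y,u)$ solves (P).*

*(ii) The pair $(y,u)$ is a local minimizer of (P) in $H^1_0\times L^2$.*

*(iii) The control satisfies $u\le0$ almost everywhere.*

*Proof.* Clearly (i) implies (ii), and (iii) implies (i) by Lemma 1(b).

Suppose that (iii) fails. Choose $0\le\psi\in C_c^\infty(\Omega)$ with $(u,\psi)>0$. After decreasing $\alpha$ we have $y\in C^\alpha$. For small $\theta>0$, the pair $(y,u-\theta\psi)$ is $\theta^{-1}$-regular with defect $\theta\psi$. Lemma 4 gives $(y_\theta,u-\theta\psi)\in\mathcal A$ with
$$
\|y_\theta-y\|\le2\theta^2,\qquad\|\nabla(y_\theta-y)\|^2\le C\theta\log(1/\theta).
$$
These pairs converge to $(y,u)$ in $H^1_0\times L^2$, and
$$
f(y_\theta,u-\theta\psi)=f(y,u)-\mu\theta(u,\psi)+O(\theta^2).
$$
Hence (ii) fails. $\square$

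### 4.3 Nonexistence

We call $Z\in H^1\cap L^\infty$ a *barrier* if $\Delta Z\in L^\infty$, $-\Delta Z\ge\delta e^Z$ and $Z\ge\max(z_d,0)$.

**Theorem 4.** *Let $n\ge3$, and let $Z$ be a barrier.*

*(a) Problem (P) has a solution if and only if (3) has a solution with $y$ bounded above and $u\le0$.*

*(b) Put $\Lambda=\delta e^{\sup Z}$. If*
$$
\Lambda<\lambda_1\qquad\text{and}\qquad\lambda_1\int_\Omega z_d\psi_1>\Lambda\int_\Omega\psi_1, \tag{15}
$$
*then (P) has no solution for any $\mu>0$.*

*In particular, let $z_d$ be bounded above with $(z_d,\psi_1)>0$. Then there is $\delta_0>0$ such that (P) has no solution for $0<\delta<\delta_0$ and any $\mu>0$.*

*Proof.* Suppose that $(y,u)$ solves (P). By Theorem 2 it is the unique solution of (R), and $u\le0$. Kato's inequality gives
$$
-\Delta\min(y,Z)\ge(\delta e^y+u)1_{\{y\le Z\}}+\delta e^Z1_{\{y>Z\}}\ge\delta e^{\min(y,Z)}+u .
$$
Also $Z\ge0\ge Gu$, so $(\min(y,Z),u)\in\mathcal C$. Since $z_d\le Z$, the cost of this pair is at most $f(y,u)$. Uniqueness gives $y\le Z$, and Lemma 1 now proves both directions of (a).

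Assume (15), and again let $(y,u)$ be a solution. Since $\delta e^y\le\Lambda<\lambda_1$ and $\psi_1$ is bounded, we have $\delta e^y(e^{\theta\psi_1}-1)\le\theta\lambda_1\psi_1$ for small $\theta>0$. Thus $(y+\theta\psi_1,u)\in\mathcal C$, and optimality gives $(y-z_d,\psi_1)\ge0$. It follows that
$$
\lambda_1(z_d,\psi_1)\le\lambda_1(y,\psi_1)=(\delta e^y+u,\psi_1)\le\Lambda\int_\Omega\psi_1 ,
$$
which contradicts (15).

For the last statement take $Z=\sup z_d^++G1$. For small $\delta$ this is a barrier satisfying (15). $\square$

**Remark 1.** Suppose that $\Omega$ is convex and that (P) has no solution. Then the infimum over admissible pairs with bounded state is strictly larger than $f(\bar y,\bar u)$.

This follows from the compactness argument of [6]. Otherwise there is a minimizing sequence $(y_k,u_k)$ in which each $y_k$ is bounded. Identity (6) with $X=x-x_0$, $x_0\in\Omega$, gives $\|\nabla y_k\|^2\le C(1+\int e^{y_k})$. On the other hand,
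$$\delta\int y_ke^{y_k}=\|\nabla y_k\|^2-(u_k,y_k).$$
Hence $\|\nabla y_k\|$ and $\int|y_k|e^{y_k}$ are bounded, and the functions $e^{y_k}$ are equi-integrable. The limit $(\bar y,\bar u)$ would then be admissible, a contradiction.

## 5 Finite Element Results

### 5.1 Discretization

Let $\Omega=(0,1)^3$. We divide $\Omega$ into cubes of side $h$ and split each cube into six tetrahedra around the same diagonal (the Kuhn triangulation). Let $V_h\subset H^1_0$ be the space of continuous piecewise linear functions, with nodes $x_j$ and nodal basis $\chi_j$. The discrete problem is

$$
\min_{y_h,u_h\in V_h}f(y_h,u_h)\quad\text{s.t.}\quad(\nabla y_h,\nabla v)=(\delta e^{y_h}+u_h,v)\quad\text{for all }v\in V_h. \tag{P$_h$}
$$

Its feasible set is closed and nonempty, so it has a solution.

Discretized superlinear equations are known to have spurious solutions [19]. In the proof below, spikes at single nodes play the role of the rings of Section 3.

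We collect some standard facts. Let $G_h$ be the Galerkin approximation of $G$. By $H^2$ regularity and an inverse estimate,

$$
\|(G_h-G)\psi\|_{L^\infty}\le Ch^{1/2}\|\psi\|. \tag{16}
$$

The stiffness matrix is $h$ times the seven-point stencil with entries $6$ and $-1$. Let $J$ be the Green function of this stencil on $\mathbb Z^3$. It satisfies $0<J(k)\le C/(1+|k|)$ [15, Ch. 4], and $J(0)=0.25273\ldots$ [23]. By the maximum principle,

$$
J(k)\le J(0)-\tfrac16<0.341\,J(0)\qquad\text{for }k\ne0. \tag{17}
$$

Define $E_j\in V_h$ by $(\nabla E_j,\nabla v)=v(x_j)$ for all $v\in V_h$. The discrete maximum principle gives $E_j\ge0$. For $x_j$ in a fixed compact subset of $\Omega$ it also gives

$$
0\le h^{-1}J\big((x_l-x_j)/h\big)-E_j(x_l)\le C\qquad\text{at all nodes }x_l. \tag{18}
$$

**Theorem 5.** *For every $z_d\in L^2$ and all $\delta,\mu>0$, the global minimizers of* (P$_h$) *on these meshes converge in $L^2\times L^2$ to the solution $(\bar y,\bar u)$ of (R) as $h\to0$.*

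*Proof.* We first approximate every element of $\mathcal C$ by discrete feasible pairs. By the proof of Theorem 2 it suffices to treat a regular pair $(y,u)$. We may assume that its defect $g$ has compact support, because the part near $\Gamma$ can be added to $u$. Put $F=\delta e^y+u$, so that $y=GF+Gg$. Constants may depend on this pair.

*Step 1: placing the spikes.* Let
$$M=2\log(1/h),\qquad m=hM/J(0).$$
Divide space into cubes $Q$ of side $m^{1/6}$. In each cube choose $\lfloor m^{-1}\int_Qg\rfloor$ nodes whose distances from each other and from $\partial Q$ are at least $cm^{1/3}$. This is possible for small $c$ and $h$, since $g$ is bounded and $h\ll m^{1/3}\ll m^{1/6}$.

The chosen nodes $x_i$, $i\in I$, lie in a fixed compact subset of $\Omega$, and $\#I\le C/m$. The measures with mass $m$ at each $x_i$ converge weakly to $g\,dx$. If $x_{i(x)}$ denotes a chosen node nearest to $x$, comparison with an integral gives

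$$
\sum_{i\ne i(x)}\frac m{|x-x_i|}\le C. \tag{19}
$$

Let $\omega_i=\operatorname{supp}\chi_i$, let $N_i$ index the other nodes of $\omega_i$, and put $\omega=\bigcup_i\omega_i$. For small $h$ the patches $\omega_i$ are disjoint.

*Step 2: solving for their strengths.* We make the ansatz
$$
y_h=G_hF+\sum_{i\in I}\Big(b_iE_i+\sum_{j\in N_i}c_{ij}E_j\Big)
$$
with parameters in the box
$$
|b_i/m-1|\le M^{-1/2},\qquad 0\le c_{ij}\le hM^{1/4}.
$$
All estimates below are uniform in this box. By (18) and (19), the term $G_hF$ and all spikes except the nearest one contribute $O(1)$ at any node. At the nodes $x_l$ of $\omega_i$ we therefore have

$$
y_h(x_l)=\frac{b_i}m\,\frac{J((x_l-x_i)/h)}{J(0)}\,M+O(M^{1/4}). \tag{20}
$$

By (17), $M/2\le y_h(x_i)-y_h(x_j)\le2M$ for $j\in N_i$ and small $h$.

Define
$$
R_i=\delta\int_{\omega_i}e^{y_h}\chi_i,\qquad R_{ij}=\delta\int_{\omega_i}e^{y_h}\chi_j\quad(j\in N_i).
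$$
Integration in barycentric coordinates gives
$$
c\,h^3M^{-3}e^{y_h(x_i)}\le R_i\le C\,h^3M^{-3}e^{y_h(x_i)},\qquad 0<R_{ij}\le CR_i/M .
$$

On the faces $b_i=m(1\pm M^{-1/2})$, equation (20) and $e^M=h^{-2}$ give
$$R_i=h\exp\big(\pm M^{1/2}+O(M^{1/4})\big).$$
Thus $R_i-b_i$ is positive on the upper face and negative on the lower face. Next, $0<b_iR_{ij}/R_i\le Ch$. Thus $c_{ij}-b_iR_{ij}/R_i$ is negative for $c_{ij}=0$ and positive for $c_{ij}=hM^{1/4}$.

By the Poincaré–Miranda theorem these functions have a common zero in the box. At this zero, $b_i=R_i$ and $c_{ij}=R_{ij}$, which means
$$
(\nabla y_h,\nabla v)=(F,v)+\delta\int_\omega e^{y_h}v\qquad\text{for all }v\in V_h .
$$
Let $u_h$ be the $L^2$ projection of $F-\delta e^{y_h}1_{\Omega\setminus\omega}$ onto $V_h$. Then $(y_h,u_h)$ is feasible for (P$_h$).

*Step 3: convergence of these pairs.* Let $\nu_h$ be the measure with masses $b_i$ at $x_i$ and $c_{ij}$ at $x_j$. Since $b_i/m\to1$ and $c_{ij}/m\to0$ uniformly, $\nu_h$ converges weakly to $g\,dx$. We have
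$$(y_h-G_hF,\psi)=\int G_h\psi\,d\nu_h .$$
By (16) and the compactness of $G:L^2\to C(\bar\Omega)$, the right side tends to $(Gg,\psi)$ uniformly for $\|\psi\|\le1$. Hence $y_h\to y$ in $L^2$.

For small $h$, estimates (17) to (19) give $y_h\le0.35M$ at every node that was not chosen. They also give $y_h\le C$ at nodes whose distance from all chosen nodes is at least $Mh$. The tetrahedra outside $\omega$ have no chosen vertex, so
$$
\int_{\Omega\setminus\omega}e^{5y_h/2}\le C+Cm^{-1}(Mh)^3h^{-7/4}\le C+CM^2h^{1/4}\le C .
$$
Since $|\omega|\to0$, Vitali's theorem gives $e^{y_h}1_{\Omega\setminus\omega}\to e^y$ in $L^2$. Thus $u_h\to u$ in $L^2$. By density we conclude that

$$
\limsup_{h\to0}\ \min(\mathrm P_h)\le f(\bar y,\bar u). \tag{21}
$$

*Step 4: limits of minimizers.* Now let $(y_h,u_h)$ denote minimizers of (P$_h$). By (21) they are bounded in $L^2\times L^2$. Let $(y,u)$ be the weak limit of a subsequence. From $E_j\ge0$ we get $y_h\ge G_hu_h$, and so $y\ge Gu$.

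Let $0\le\psi\in C_c^\infty(\Omega)$, with nodal interpolant $\psi_h\ge0$. Consistency of the stencil and $\int\chi_j=h^3$ give
$$(\nabla y_h,\nabla\psi_h)=-(y_h,\Delta\psi)+O(h)\|y_h\|.$$
For bounded $\eta$ we have $e^{y_h}\ge e^\eta(1+y_h-\eta)$. Testing the discrete equation with $\psi_h$ and passing to the limit yields
$$
-(y,\Delta\psi)\ge\delta\int_\Omega e^\eta(1+y-\eta)\psi+(u,\psi).
$$
We take for $\eta$ the truncation of $y$ at $\pm k$ and let $k\to\infty$. Fatou's lemma shows that $(y,u)\in\mathcal C$.

By weak lower semicontinuity and (21), $(y,u)=(\bar y,\bar u)$ and the costs converge. Since $f$ is the square of a Hilbert space distance, the convergence is strong. The limit is unique, so the whole family converges. $\square$

### 5.2 An example for the One Shot method

We take the data $\delta=1$ and $z_d=x_1x_2$ from [14, Section 5.1], but on the unit cube instead of the unit square.

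The function $Z=1+3x_1(1-x_1)$ is a barrier, because $-\Delta Z=6>e^{7/4}=\Lambda$. Moreover $\lambda_1=3\pi^2$, and $\int z_d\psi_1=\frac14\int\psi_1$ by symmetry. Since $3\pi^2/4>6$, condition (15) holds. Hence (P) has no solution for any $\mu>0$.

Now let $\gamma=\mu=1$. Comparison with $x_1(1-x_1)/2$ shows that $G$ and $G_h$ have norm at most $1/8$ on $L^\infty$. Therefore (4) maps the set
$$\{\|y\|_{L^\infty},\ \|p\|_{L^\infty},\ \|u\|_{L^\infty}\le1/2\}$$
into itself. In the norm $\max(\|y\|_{L^\infty},\|p\|_{L^\infty},\frac12\|u\|_{L^\infty})$, its Lipschitz constant on this set is at most
$$
\max\Big(\frac{\sqrt e+2}8,\ \frac{\frac32\sqrt e+1}8,\ \frac12\Big)=\frac12 .
$$
The same holds with $G_h$ in place of $G$. Started from zero, the One Shot method thus converges with factor $1/2$, both in function space and on every mesh.

The continuous limit $(y^*,p^*,u^*)$ solves (3). The Hessian of the Lagrangian is positive there, since $1+e^{y^*}p^*\ge1-\sqrt e/2>0$. Nevertheless, $(y^*,u^*)$ does not solve (P). By Theorem 3 it is not even a local minimizer in $H^1_0\times L^2$.

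By (16) and the contraction property, the discrete limits $(y_h^*,u_h^*)$ converge to $(y^*,u^*)$. Theorem 5 then gives
$$
\lim_{h\to0}\Big(f(y_h^*,u_h^*)-\min(\mathrm P_h)\Big)=f(y^*,u^*)-f(\bar y,\bar u)>0 .
$$

## 6 Conclusions

The $L^2$ tracking problem for the solid fuel ignition model changes its nature between two and three dimensions. In the plane, the bound on $e^y$ holds automatically along minimizing sequences, and an optimal control exists. For $n\ge3$, weak solutions can generate any additional heat source at no cost. The problem then relaxes to a convex one and can fail to have a solution, even for smooth targets and arbitrarily weak reaction.

Piecewise linear elements on uniform meshes of the cube reproduce this relaxation. Mesh independent convergence of an optimization method therefore does not show that its limit is close to optimal. We have not treated general or adaptively refined meshes, nor existence within the class of bounded states for $n\ge3$.

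## References

[1] A. Borzì and K. Kunisch. The numerical solution of the steady state solid fuel ignition model and its optimal control. *SIAM J. Sci. Comput.* 22 (2000), 263–284.

[2] H. Brezis and F. E. Browder. A property of Sobolev spaces. *Comm. Partial Differential Equations* 4 (1979), 1077–1083.

[3] H. Brezis, T. Cazenave, Y. Martel and A. Ramiandrisoa. Blow up for $u_t-\Delta u=g(u)$ revisited. *Adv. Differential Equations* 1 (1996), 73–90.

[4] H. Brezis, J.-M. Coron and E. H. Lieb. Harmonic maps with defects. *Comm. Math. Phys.* 107 (1986), 649–705.

[5] H. Brezis and F. Merle. Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions. *Comm. Partial Differential Equations* 16 (1991), 1223–1253.

[6] E. Casas, O. Kavian and J.-P. Puel. Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity. *ESAIM Control Optim. Calc. Var.* 3 (1998), 361–380.

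[7] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250.

[8] F. Da Lio. Partial regularity for stationary solutions to Liouville-type equation in dimension 3. arXiv:0802.1597.

[9] H. Fu, K. Wang, W. Wang and K. Wu. Small-energy regularity for stationary weak solutions of the Liouville equation. arXiv:2609.26026.

[10] P. R. Garabedian. *Partial Differential Equations*. Wiley, 1964.

[11] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. 2nd ed., Springer, 1983.

[12] K. Ito and K. Kunisch. Optimal control of the solid fuel ignition model with $H^1$-cost. *SIAM J. Control Optim.* 40 (2002), 1455–1472.

[13] D. Jerison and C. E. Kenig. The Neumann problem on Lipschitz domains. *Bull. Amer. Math. Soc.* 4 (1981), 203–207.

[14] L. Kaland, J. C. De Los Reyes and N. R. Gauger. *Towards an Adaptive One Shot Method for Optimal Control Problems*. AICES technical report, RWTH Aachen, 2011.

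[15] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[16] J.-L. Lions. *Contrôle des systèmes distribués singuliers*. Gauthier-Villars, 1983.

[17] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954), 383–396.

[18] J. Nečas. *Direct Methods in the Theory of Elliptic Equations*. Springer, 2012.

[19] H.-O. Peitgen, D. Saupe and K. Schmitt. Nonlinear elliptic boundary value problems versus their finite difference approximations: numerically irrelevant solutions. *J. Reine Angew. Math.* 322 (1981), 74–117.

[20] T. Rivière. Everywhere discontinuous harmonic maps into spheres. *Acta Math.* 175 (1995), 197–226.

[21] I. Shafrir. A sup + inf inequality for the equation $-\Delta u=Ve^u$. *C. R. Acad. Sci. Paris Sér. I* 315 (1992), 159–164.

[22] B. Vexler. Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641.

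[23] G. N. Watson. Three triple integrals. *Quart. J. Math. Oxford* 10 (1939), 266–276.
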